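\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{^{\top}}
\newcommand{\0}{{\mathbf0}}
\newcommand{\1}{{\mathbf1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Equilibrium Numbers in Win-Lose\\ and Noisy Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bimatrix games with the largest known numbers of Nash
equilibria come from dual cyclic polytopes, which have been
observed to need very precise payoffs. We prove this
observation for integer payoffs: a dual cyclic best-response
polytope of a $d\times n$ game, with $d$ even and $n\ge d$,
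requires $\Omega(d)$ digits.
Our main results show that the exponential growth rate of the
maximal number of equilibria nevertheless does not depend on
precision, when the two dimensions of the game grow in fixed
proportion. This rate is attained by the regular equilibria of
games whose only payoffs are 0 and~1. It is also approached
arbitrarily closely by the expected number of equilibria of
games with payoffs in $[-1,1]$ that are perturbed by Gaussian
noise of small constant variance.
In particular, an $n\times n$ game with payoffs 0 and~1 can
have $(1+\sqrt2)^{n-o(n)}$ regular equilibria.
The value of the growth rate itself remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

A generic two-player game in strategic form has finitely many
Nash equilibria. How large this number can be is a
long-standing question.

For $n\times n$ games, \citet{QS} conjectured the maximum
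$2^n-1$. This holds exactly when $n\le5$; see \citet{ITvS25}
for the last case. The maximum grows like $\lambda^{n+o(n)}$
for a constant $\lambda$ with
\begin{equation}
\label{known}
2.414\approx1+\sqrt2~\le~\lambda~\le~\tfrac32\sqrt3\approx2.598\,.
\end{equation}
The upper bound counts polytope vertices
\citep{McM,Keiding}. The lower bound is due to \citet{vS99},
who used dual cyclic polytopes. \citet{ITvS26} extended his
construction to non-square games.

That paper closes with a warning. In computations for small
sizes, the payoffs of these games needed a number of digits
proportional to the dimension. The authors call the games
``numerically brittle'' and consider them unlikely to occur in
practice. This raises the question whether large equilibrium
numbers are an artifact of exact real payoffs. Would the answer
to the counting problem change if payoffs were coarse, or known
only up to a random error?

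We show that the warning is correct for the polytopes, but that
the growth rate is the same for the coarsest possible payoffs
and almost the same under a small constant error. The proofs do
not need to know which games are optimal. Any future
improvement of the lower bound in (\ref{known}) carries over.

\subsection{Our results and methods}

Let $\lambda(d,n)$ be the growth rate, as $s$ increases, of the
maximal number of equilibria of nondegenerate $sd\times sn$
games (see Section~\ref{s-back}). Then $\lambda=\lambda(1,1)$.

Section~\ref{s-cyc} concerns dual cyclic polytopes of even
dimension~$d$. If such a polytope is the best-response polytope
of a $d\times n$ game with $n\ge d$ and nonnegative integer
payoffs, then some payoff has at least $d/27-O(\log d)$ binary
digits (Theorem~\ref{t-digits}). This applies to every
realization of the polytope, and is tight up to a constant
factor for square games. The proof multiplies three-term
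determinant identities over a three-dimensional box.

In Section~\ref{s-wl} we consider \textit{win-lose} games, where
each payoff is 0 or~1. They typically have ties, so we count
their \textit{regular} equilibria, which are isolated and
survive every small change of the payoffs. We show that the
maximal number of these equilibria has exactly the growth rate
$\lambda(d,n)$, for all $d$ and~$n$ (Theorem~\ref{t-wl}).

Section~\ref{s-noise} treats games with payoffs in $[-1,1]$ to
which independent Gaussian noise of standard deviation $\sigma$
is added. For every $\varepsilon>0$, there are $sd\times sn$
games with at least $(\lambda(d,n)-\varepsilon)^s$ equilibria in
expectation, for all large~$s$ and a noise level $\sigma>0$ that
does not depend on~$s$ (Theorem~\ref{t-noise}). If $\sigma$ is a
small multiple of $1/\sqrt{\ln s}$, then this number is reached
with high probability.

Both constructions start from the \textit{direct sum} of many
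copies of one game, which has block-diagonal payoff matrices.
A direct sum alone proves neither result. It has the same
payoff values as its blocks, and these may have to be numerous
in order to get near $\lambda(d,n)$. Furthermore, each of its
rows has only a bounded number of nonzero payoffs, whereas the
noise affects all entries of the row.

Our method is to add \textit{auxiliary strategies} that are
played in all equilibria that we count. Their indifference
conditions are linear equations, so $r$ of them can correct a
payoff matrix by a matrix of rank about~$r$. We show that a
block-diagonal matrix is only a low-rank correction away from
two very different kinds of matrices. One has entries 0 and~1,
and is obtained from the lines of a finite plane. The other has
uniformly small entries of size $O(1/\sqrt s)$, and is obtained
from Hadamard matrices. It can be scaled up by a factor of
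order $\sqrt s$, which is what is needed to dominate constant
noise. Because the rank is low, the auxiliary strategies hardly
change the exponent.

\subsection{Relevance for equilibrium computation}

An algorithm that lists all extreme equilibria, such as those of
\citet{ARSvS}, has to output every regular equilibrium. By our
results, its worst-case output on $n\times n$ win-lose games has
size at least $(1+\sqrt2)^{n-o(n)}$. In the smoothed analysis of
\citet{ST}, its expected output has size at least
$(1+\sqrt2-\varepsilon)^n$ for a small constant noise level that
depends on~$\varepsilon$. Neither bound uses a
complexity-theoretic assumption.

The results also apply in the other direction. To improve the
upper bound in (\ref{known}), it suffices to bound the number of
regular equilibria for pairs of 0/1 matrices.

\subsection{Related work}

\citet{AKV} reduced the problem of finding one equilibrium to
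win-lose games; for recent work on sparse win-lose games see
\citet{BFGS}. The reduction of \citet{AKV} multiplies the number
of strategies by a factor that depends on the length of the
payoffs. For our purpose, even a factor of $1.28$ is too large,
because it turns the base $1+\sqrt2$ into a base below~2.

Finding one equilibrium is PPAD-hard (under randomized
reductions) for polynomially small noise \citep{CDT} and for
constant noise \citep{BBHR}. The latter paper amplifies payoffs
by repeating strategies, and embeds a game with $n^{0.01}$
strategies into one with $n$ strategies. We can afford only a
factor $1+\varepsilon$. \citet{MB} determined the expected
number of equilibria of games that consist of Gaussian noise
only, which is about $1.325^n$.

The numbers in the cyclic-polytope construction, and growth
rates defined via products, also appear in work of \citet{BSS}
on sparse polynomial systems. Simplifying a matrix by a low-rank
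correction is the theme of matrix rigidity; see \citet{AW}.
The set system in Lemma~\ref{l-lines} is the simplest of the
polynomial designs used by \citet{NW}. The matrices in
Lemma~\ref{l-flat} are a known type of mutually unbiased bases
\citep{CCKS}.

\section{Background}
\label{s-back}

Subsection~\ref{s-reg} defines the equilibria that we count, and
Subsection~\ref{s-sum} their growth rate. For standard facts
about bimatrix games see \citet{vS02}.

\subsection{Bimatrix games and regular equilibria}
\label{s-reg}

We write $\0$ and $\1$ for the all-zero and all-one vectors, $I$
for an identity matrix, and $J$ for an all-one matrix. The
submatrix of $A$ with rows in $S$ and columns in $T$ is
$A_{ST}$. The Euclidean norm and its operator norm are both
written $\|\cdot\|$, and $\otimes$ is the Kronecker product.

Let $(A,B)$ be a $d\times n$ game, with payoff matrix $A$ for
the row player and $B$ for the column player. It is
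\textit{nondegenerate} if the number of pure best responses to a
mixed strategy never exceeds the size of its support. Almost all
games have this property. For positive payoffs, the
\textit{best-response polytopes} are
\begin{equation}
\label{PQ}
P=\{x\in\reals^d\mid x\ge\0,~B\T x\le\1\},\qquad
Q=\{y\in\reals^n\mid Ay\le\1,~y\ge\0\}.
\end{equation}
In each of them, the inequalities have the \textit{labels}
$1,\ldots,d+n$ in the order shown.

A Nash equilibrium $(x,y)$ with supports $S$ and $T$ is
\textit{regular} \citep{Harsanyi} if $|S|=|T|$ and the following
two conditions hold.
\begin{itemize}
\item[(a)] The pure best responses to $y$ are exactly the rows
in~$S$, and those to $x$ are exactly the columns in~$T$.
\item[(b)] Every real vector $y'$ that is zero outside $T$ and
for which $Ay'$ is constant on $S$ is a multiple of~$y$. The
same holds for $x$ and $B\T$.
\end{itemize}
A regular equilibrium is determined by its supports. In a
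nondegenerate game, all Nash equilibria are regular.

It is convenient to scale strategies so that the equilibrium
payoffs are~1. We call nonnegative vectors $x,y$ with supports
$S,T$ a \textit{regular pair} if $A_{ST}$ and $B_{ST}$ are square
and nonsingular, and
\begin{equation}
\label{pair}
\begin{array}{ll}
(Ay)_i=1~\hbox{ for }i\in S,\qquad&(Ay)_i<1~\hbox{ for }i\notin S,\\
(B\T x)_j=1~\hbox{ for }j\in T,\qquad&(B\T x)_j<1~\hbox{ for }j\notin T.
\end{array}
\end{equation}
We include the \textit{artificial equilibrium} $(\0,\0)$, where
$S$ and $T$ are empty. Every other regular pair is a regular
Nash equilibrium after rescaling. For positive payoffs, all
regular Nash equilibria arise in this way.

Let $E(d,n)$ be the maximal number of equilibria of a
nondegenerate $d\times n$ game, including the artificial one.

\begin{lemma}
\label{l-reg}
Every $d\times n$ game has at most $E(d,n)-1$ regular Nash
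equilibria. Some $d\times n$ game with positive integer payoffs
has $E(d,n)$ regular pairs.
\end{lemma}

\begin{proof}
By (b), each strategy of a regular equilibrium, together with
the opponent's payoff, solves a nonsingular square linear
system. The remaining conditions are strict inequalities.
Hence, all nearby games have a regular equilibrium with the same
supports. The first claim follows by choosing a nearby
nondegenerate game. For the second, take an optimal game and a
nearby game with rational payoffs, add a constant, and clear
denominators.
\end{proof}

\subsection{Direct sums and growth rates}
\label{s-sum}

The \textit{direct sum} of two games $(A,B)$ and $(A',B')$ has
the payoff matrices
$\bigl(\begin{smallmatrix}A&0\\0&A'\end{smallmatrix}\bigr)$ and
$\bigl(\begin{smallmatrix}B&0\\0&B'\end{smallmatrix}\bigr)$.
By (\ref{pair}), concatenating a regular pair of each game gives
a regular pair of the direct sum. Lemma~\ref{l-reg} therefore
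implies $E(d+d',n+n')\ge E(d,n)\,E(d',n')$. By Fekete's lemma,
the \textit{growth rate}
\begin{equation}
\label{rate}
\lambda(d,n)=\lim_{s\to\infty}E(sd,sn)^{1/s}=\sup_{s\ge1}E(sd,sn)^{1/s}
\end{equation}
exists. It is at least~2 and at most $2^{d+n}$.

The direct sum of $s$ copies of $(A,B)$ is
$(I_s\otimes A,\,I_s\otimes B)$. If $(A,B)$ has $E$ regular
pairs, then this sum has $E^s$ regular pairs.

\section{Games from cyclic polytopes}
\label{s-cyc}

In this section $d$ is even and $N=d+n$. We first give explicit
payoffs for the dual cyclic polytope $C_d(N)^\Delta$, and then
bound the size of all integer payoffs that produce it.

\subsection{Explicit payoffs}

The polynomials of degree at most $d$ that are nonnegative at
$1,\ldots,N$ form a cone over $C_d(N)^\Delta$. Its $i$th facet
consists of the polynomials that vanish at~$i$. Call a set
$F\subseteq\{1,\ldots,N\}$ \textit{paired} if it is a union of
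$d/2$ disjoint sets $\{i,i+1\}$. By the evenness condition of
\citet{Gale}, each paired set is the set of facets of a vertex.

For even $n$, let $\pi$ be the \textit{swap permutation} that
exchanges $2i-1$ and $2i$ for each~$i$. Suppose that
$P=C_d(N)^\Delta$ has label $i$ on its $i$th facet and
$Q=C_n(N)^\Delta$ has label $\pi(i)$ on its $i$th facet. We call
the resulting game a \textit{swap game}. Its equilibria were
counted by \citet{ITvS26}. For $d=n$, their number is of order
$(1+\sqrt2)^n/\sqrt n$ \citep{vS99}.

\begin{proposition}
\label{p-explicit}
Let $d$ and $n$ be even. Number the rows $i=1,\ldots,d$ and the
columns $j=d+1,\ldots,N$. Then
\begin{equation}
\label{hilbert}
A_{ij}=2+\frac{(-1)^{\pi(j)}}{\pi(j)-\pi(i)}\,,\qquad
B_{ij}=2-\frac{(-1)^{i}}{j-i}
\end{equation}
defines a swap game. Hence, there is a swap game with positive
integer payoffs of size at most $3^{N+1}$.
\end{proposition}

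\begin{proof}
By partial fractions, a polynomial $f$ of degree at most $d$ can
be written uniquely as
\[
f(t)=\Bigl(v-2\cdot\1\T x+\sum_{i=1}^d\frac{(-1)^ix_i}{t-i}\Bigr)
\prod_{i=1}^d(t-i)\,.
\]
For $i\le d$, the value $f(i)$ is a positive multiple of $x_i$,
because $d$ is even. For $j>d$, the value $f(j)$ is a positive
multiple of $v-(B\T x)_j$. So the cone over $P$ is the above cone
of polynomials, with label $i$ on facet~$i$.

For $Q$, use polynomials of degree at most $n$ and the nodes
$d+1,\ldots,N$. The same computation gives the matrix with
entries $2+(-1)^j/(j-i)$. Relabeling with $\pi$, which maps rows
to rows and columns to columns, gives~$A$.

All entries in (\ref{hilbert}) lie in $[1,3]$. Their denominators
divide the least common multiple of $1,\ldots,N$, which is less
than $3^N$ \citep{Hanson}.
\end{proof}

\subsection{Linearly many digits are necessary}

For square games, the number of digits in
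Proposition~\ref{p-explicit} has the right order.

\begin{theorem}
\label{t-digits}
Let $d$ be even, $n\ge d\ge4$, and $m=\lfloor d/3\rfloor$. Let
$B$ be a $d\times n$ matrix with entries in $\{0,1,\ldots,M\}$
such that $P$ in $(\ref{PQ})$ is a polytope that is
combinatorially equivalent to $C_d(d+n)^\Delta$. Then
\[
\log_2M~\ge~\frac{m^2}{3(d+1)}-\frac12\log_2(d+1)
~=~\frac d{27}-O(\log d).
\]
\end{theorem}

\begin{proof}
Consider the linear forms $x_i$ and $v-(B\T x)_j$ in the $d+1$
variables $(x,v)$. Let $h_1,\ldots,h_N$ be their coefficient
vectors, numbered like the facets of $C_d(N)^\Delta$. For a set
$G$ of $d+1$ indices, let $[G]$ be the determinant of the
vectors $h_i$ for $i\in G$, in increasing order.

We first determine some signs. Let $F$ be paired, and let $x$ be
its vertex. The determinant of the vectors $h_i$ for $i\in F$
followed by a vector $h$ is a fixed nonzero multiple of the value
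of $h$ at $(x,1)$. That value is positive for $h=h_j$ with
$j\notin F$. An even number of elements of $F$ are larger
than~$j$, so the sign of $[F\cup\{j\}]$ is nonzero and depends
only on~$F$.

If $F\ne\{1,\ldots,d\}$, then $F$ has a maximal run
$\{a,\ldots,b\}$ of consecutive elements with $a>1$. Replacing
$b$ by $a-1$ gives a paired set $F'$ with a smaller sum, and
$F\cup\{a-1\}=F'\cup\{b\}$. By induction, the sign is the same
for all paired sets. After changing the sign of a coordinate if
necessary, it is positive. A union of two disjoint intervals with
$d+1$ elements in total consists of a paired set and one further
element. So all these sets have positive determinant.

For an integer vector $z=(z_1,z_2,z_3,z_4)$ with
$z_2-z_1+z_4-z_3=d+1$, write
\[
D(z)=\bigl[\{z_1,\ldots,z_2-1\}\cup\{z_3,\ldots,z_4-1\}\bigr].
\]
Call $z$ \textit{admissible} if $1\le z_1<z_2<z_3<z_4\le N$. Let
\[
e=(1,1,0,0),\quad e'=(0,0,1,1),\quad f=(0,1,1,0),\quad f'=(1,0,0,1),
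\]
so that $e+e'=f+f'=\1$. For admissible $z$, apply the three-term
Grassmann--Pl\"ucker relation to the four indices
$z_1,\ldots,z_4$, where the $d-1$ common indices are those
strictly between $z_1$ and $z_2$ or between $z_3$ and~$z_4$. It
states
\[
D(z)\,D(z+\1)=D(z+f)\,D(z+f')+D(z+e)\,D(z+e').
\]
All six determinants are positive. Hence,
\[
X(z)=\frac{D(z+f)\,D(z+f')}{D(z)\,D(z+f+f')}
\quad\hbox{and}\quad
Y(z)=\frac{D(z+e)\,D(z+e')}{D(z)\,D(z+e+e')}
\]
are positive with sum~1, and $X(z)Y(z)\le1/4$.

The determinants are integers, so by Hadamard's inequality they
lie between 1 and $R=(M\sqrt{d+1})^{d+1}$. The product of $X$
over a rectangle of admissible points with directions $f,f'$
telescopes:
\begin{equation}
\label{tele}
\prod_{\alpha=0}^{a-1}\prod_{\beta=0}^{b-1}X(z+\alpha f+\beta f')
=\frac{D(z+af)\,D(z+bf')}{D(z)\,D(z+af+bf')}\ge R^{-2}.
\end{equation}
The same holds for $Y$ with directions $e,e'$.

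Let $z^0=(m,2m,3m,2m+d+1)$, and let $\Omega$ consist of the points
\[
z^0+he+\alpha f+\beta f'=(m+h+\beta,~2m+h+\alpha,~3m+\alpha,~2m+d+1+\beta)
\]
for integers with $|h|<m$, $0\le\alpha<2m$, and $0\le\beta<m$.
They are admissible because $3m\le d\le n$. The set $\Omega$ is a
disjoint union of $2m-1$ rectangles with directions $f,f'$. It
contains the set $\Gamma$ of the $m^3$ points $z^0+ie+je'+kf$
with $0\le i,j,k<m$, via $h=i-j$, $\alpha=j+k$, $\beta=j$. In
turn, $\Gamma$ is a disjoint union of $m$ rectangles with
directions $e,e'$. Because $X<1$ on $\Omega$, (\ref{tele}) gives
\[
4^{-m^3}\ge\prod_{z\in\Gamma}X(z)Y(z)
\ge\prod_{z\in\Omega}X(z)\prod_{z\in\Gamma}Y(z)\ge R^{-6m}.
\]
So $\log_2R\ge m^2/3$, which is the claim.
\end{proof}

Remark: The entries in (\ref{hilbert}) are short when written as
separate fractions, so the common denominator in
Theorem~\ref{t-digits} matters. Rounding is a problem for every
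realization, though. If $B$ has real entries in $[0,1]$, then
rounding them to multiples of $1/M$ destroys the dual cyclic
structure whenever $M$ violates the bound of the theorem.

\section{Games with payoffs 0 and 1}
\label{s-wl}

Nondegeneracy is too strong a requirement for win-lose games.
For $d,n\ge2$, it forces exactly one entry~1 in each row of $B$
and in each column of~$A$. Equilibrium supports are then unions
of cycles of the pure best-response map, and there are at most
$2^{\min(d,n)}-1$ of them. We therefore define $W(d,n)$ as the
maximal number of regular Nash equilibria of a $d\times n$
win-lose game. By Lemma~\ref{l-reg}, $W(d,n)<E(d,n)$.

Subsection~\ref{s-lines} provides the low-rank correction, and
Subsection~\ref{s-aux} implements it in a game.

\subsection{Block-diagonal matrices and lines in a plane}
\label{s-lines}

\begin{lemma}
\label{l-lines}
Let $A$ be a nonnegative integer $d\times n$ matrix whose entries
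have sum at most~$w$. Let $q\ge w$ be a prime and $s\le q^2$.
Then there are 0/1 matrices $U$, $V$, $Z$, where $U$ and $V$ have
$w(q+1)$ columns, such that
\begin{equation}
\label{UVZ}
I_s\otimes A=UV\T-Z,\qquad U\1=w\1,
\end{equation}
and the last $w$ columns of $V$ are zero.
\end{lemma}

\begin{proof}
Write $A$ as a sum of at most $w$ matrices with a single
entry~1. Index them by the elements $h$ of a subset $H$ of the
field $\F_q$, and let $(i(h),j(h))$ be the position of the
entry~1. Index the $s$ diagonal blocks by distinct affine
functions $f:\F_q\to\F_q$. The rows and columns of $I_s\otimes A$
are then pairs $(f,i)$ and $(g,j)$.

For each point $(h,z)\in H\times\F_q$, create a column of $U$ and
of~$V$. In $U$, it has a~1 in row $(f,i)$ if and only if
$f(h)=z$ and $i(h)=i$. In $V$, it has a~1 in row $(g,j)$ if and
only if $g(h)=z$ and $j(h)=j$. The entry of $UV\T$ in row $(f,i)$
and column $(g,j)$ is
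\[
\bigl|\{h\in H\mid f(h)=g(h),~i(h)=i,~j(h)=j\}\bigr|.
\]
For $f=g$, this is $A_{ij}$. For $f\ne g$, it is 0 or~1, because
two lines meet in at most one point. So
$Z=UV\T-I_s\otimes A$ is a 0/1 matrix.

So far there are at most $wq$ columns, and each row of $U$ has at
most $w$ ones. Append zero columns to both matrices until there
are $w(q+1)$ columns. Then fill in ones among the last $w$
columns of $U$ until each row has $w$ ones. This does not change
$UV\T$.
\end{proof}

\subsection{Auxiliary strategies}
\label{s-aux}

The following theorem turns $s$ copies of a fixed game into a
win-lose game. Because $q$ can be chosen of order $\sqrt s$, only
$O(\sqrt s)$ additional strategies are needed.

\begin{theorem}
\label{t-embed}
Let $(A,B)$ be a $d\times n$ game with nonnegative integer
payoffs and $E$ regular pairs. Let $w\ge2$ be an integer that
bounds the sum of the entries of $A$ and that of~$B$. Let
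$q\ge w$ be a prime, $s\le q^2$, and $r=w(q+2)$. Then there is an
$(sd+r)\times(sn+r)$ win-lose game with at least $E^s$ regular
Nash equilibria, in each of which both players have positive
payoff.
\end{theorem}

\begin{proof}
Take $U,V,Z$ from Lemma~\ref{l-lines}. Let $L$ be the
$w\times w(q+1)$ matrix that has ones in its last two columns and
zeros elsewhere. The row player gets the 0/1 matrix
\begin{equation}
\label{hatA}
\hat A=\begin{pmatrix}
J-Z&U&0\\
J-V\T&I&J\\
J&L&J-I
\end{pmatrix}.
\end{equation}
Its row blocks have sizes $sd$, $w(q+1)$, $w$, and its column
blocks have sizes $sn$, $w(q+1)$,~$w$. We call the last $r$ rows
and columns \textit{auxiliary}.

Let $\hat y=(y,\eta,\zeta)$ be any real vector, split according
to the column blocks. Suppose that all auxiliary rows have the
same payoff $v$ against $\hat y$, and let
$\theta=v-\1\T y-\1\T\zeta$. The second row block gives
$\eta=V\T y+\theta\1$. In particular, the last two components of
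$\eta$ are equal to~$\theta$. The third row block then gives
$2\theta\1-\zeta=\theta\1$. Hence,
\begin{equation}
\label{aux}
\eta=V\T y+\theta\1,\qquad\zeta=\theta\1,\qquad
v=\1\T y+(w+1)\theta\,.
\end{equation}
Conversely, for any $y$ and $\theta$, (\ref{aux}) gives all
auxiliary rows the payoff~$v$. By (\ref{UVZ}), the payoffs in the
first row block are then
\begin{equation}
\label{main}
(\1\T y)\1-Zy+UV\T y+w\theta\1~=~v\1+(I_s\otimes A)\,y-\theta\1\,.
\end{equation}
The column player gets the matrix $\hat B$ whose transpose is
obtained from $B\T$ in the same way, with the same $w$ and~$q$.

Let $(x,y)$ be one of the $E^s$ regular pairs of the direct sum,
with supports $S$ and~$T$. Define $\hat y$ by (\ref{aux}) with
$\theta=1$, and $\hat x$ analogously. All auxiliary components of
$\hat x$ and $\hat y$ are positive, and $v>0$. By (\ref{main})
and (\ref{pair}), the best responses to $\hat y$ are exactly the
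auxiliary rows and the rows in~$S$. These form the support
of~$\hat x$. The same holds for the other player, and both
supports have size $|S|+r$. So $(\hat x,\hat y)$ is, after
rescaling, a Nash equilibrium that fulfills condition~(a).

For condition (b), let $(y',\eta',\zeta')$ be zero outside the
support of $\hat y$ and give equal payoffs on the support
of~$\hat x$. It has the form (\ref{aux}) for some $\theta$, and
(\ref{main}) shows that $(I_s\otimes A)_{ST}\,y'_T=\theta\1$.
This matrix is nonsingular, so $y'=\theta y$ and
$(y',\eta',\zeta')=\theta\hat y$. The argument for $\hat x$ is
the same. Different regular pairs have different supports, so we
obtain $E^s$ different regular equilibria.
\end{proof}

\subsection{One bit per payoff gives the full growth rate}

\begin{theorem}
\label{t-wl}
For all positive integers $d$ and $n$, the maximal number of
regular Nash equilibria of win-lose games fulfills
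\[
\lim_{s\to\infty}W(sd,sn)^{1/s}=\lambda(d,n).
\]
\end{theorem}

\begin{proof}
The upper bound holds by Lemma~\ref{l-reg} and (\ref{rate}).

For the lower bound, fix $t$ and a $td\times tn$ game with
positive integer payoffs and $E=E(td,tn)$ regular pairs. Choose
$w$ for this game as in Theorem~\ref{t-embed}. For large~$s$,
take a prime $q\ge w$ between $\sqrt s$ and $2\sqrt s$, so that
$r=O(\sqrt s)$. Apply Theorem~\ref{t-embed} with
$\lfloor(s-r)/t\rfloor$ copies. The resulting game has at most
$sd$ rows and $sn$ columns. Add zero rows and columns to reach
this size. They are never best responses in our equilibria,
because these have positive payoffs. Hence,
$W(sd,sn)\ge E^{s/t-O(\sqrt s)}$, and the lower limit of
$W(sd,sn)^{1/s}$ is at least $E(td,tn)^{1/t}$. The supremum over
$t$ is $\lambda(d,n)$.
\end{proof}

Swap games give an explicit family with a quantitative bound.

\begin{corollary}
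\label{c-wl}
There are $n\times n$ win-lose games with at least
\[
(1+\sqrt2)^{\,n-O(n\log\log n/\log n)}
\]
regular Nash equilibria. For large $n$, this exceeds $2^n-1$.
\end{corollary}

\begin{proof}
Let $t$ be the largest even integer with $t\le(\ln n)/10$. Use
the integer $t\times t$ swap game of
Proposition~\ref{p-explicit}, which has
$E=\Omega\bigl((1+\sqrt2)^t/\sqrt t\,\bigr)$ regular pairs. For
large $n$ we can take $w=t^23^{2t+1}\le n^{1/4}$. With a prime
$q$ between $\sqrt n$ and $2\sqrt n$, we have $r=O(n^{3/4})$. As
in the preceding proof, $W(n,n)\ge E^{\lfloor(n-r)/t\rfloor}$.
The logarithm of this number is at least
$n\ln(1+\sqrt2)-O(n\ln t/t)$.
\end{proof}

Remark: It is essential that both dimensions grow. By (a) and
(b), a column that has an identical copy in $B$ is not played in
any regular equilibrium. A win-lose game has at most $2^d$ other
columns. So for fixed~$d$, the number $W(d,n)$ is bounded,
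whereas $E(d,n)$ is of order $n^{\lfloor d/2\rfloor}$
\citep{ITvS26}.

\section{Games with noisy payoffs}
\label{s-noise}

The \textit{$\sigma$-perturbation} of a game adds an independent
normal random variable with mean~0 and standard deviation
$\sigma>0$ to each payoff of each player. The resulting game is
almost surely nondegenerate. By (\ref{rate}), a perturbed
$sd\times sn$ game therefore has fewer than $\lambda(d,n)^s$ Nash
equilibria. We show that this bound is almost attained.

\begin{theorem}
\label{t-noise}
For all positive integers $d,n$ and all $\varepsilon\in(0,1)$,
there is a $\sigma_0>0$ with the following property. For every
sufficiently large~$s$, there is an $sd\times sn$ game with
payoffs in $[-1,1]$ whose $\sigma$-perturbation has at least
$(\lambda(d,n)-\varepsilon)^s$ Nash equilibria
\begin{itemize}
\item[(i)] in expectation, if $0<\sigma\le\sigma_0$;
\item[(ii)] with probability at least $1-1/s$, if
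$0<\sigma\le\sigma_0/\sqrt{\ln s}$.
\end{itemize}
\end{theorem}

Subsection~\ref{s-survive} estimates the probability that a
single equilibrium survives the noise. Subsection~\ref{s-flat}
gives the matrices that spread out the payoffs, and
Subsection~\ref{s-proof} constructs the game.

\subsection{Survival of a well-conditioned equilibrium}
\label{s-survive}

We use two known facts. First, a matrix with at most $N$ rows and
at most $N$ columns and independent standard normal entries has
norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$
\citep[Thm.~II.13]{DS}. Second, if $X_1,\ldots,X_k$ are jointly
normal with mean~0 and arbitrary correlations, and $a>0$, then
\begin{equation}
\label{sidak}
\Pr\bigl(|X_i|\le a\hbox{ for all }i\bigr)\ge\prod_{i=1}^k\Pr(|X_i|\le a)
\end{equation}
by the inequality of \citet{Sidak}.

\begin{lemma}
\label{l-survive}
Let $C$ be a matrix with at most $N$ rows and at most $N$
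columns. Let $y\ge\0$ have nonempty support~$T$, and let $S$ be a
set of $|T|$ rows. Assume that for some $\kappa\ge1$,
\begin{equation}
\label{cond}
\begin{array}{c}
\|C\|\le\kappa,\qquad\|C_{ST}^{-1}\|\le\kappa,\qquad
1/\kappa\le y_j\le\kappa~\hbox{ for }j\in T,\\[.5ex]
(Cy)_i=1~\hbox{ for }i\in S,\qquad
(Cy)_i\le1-1/\kappa~\hbox{ for }i\notin S.
\end{array}
\end{equation}
Let $\gamma=1/(800\kappa^8)$ and $0<\tau\le\gamma$, and let
$\Delta$ have independent normal entries with mean~$0$ and
variance $\tau^2/N$. Then with probability at least
\begin{equation}
\label{prob}
(1-e^{-N/2})\,\bigl(1-2e^{-\gamma/\tau^2}\bigr)^N
\end{equation}
there is a vector $y'\ge\0$ with support $T$ such that
$(C+\Delta)y'$ is equal to~$1$ on $S$ and less than~$1$
outside~$S$.
\end{lemma}

\begin{proof}
Split the noise as
\[
\Delta=\Delta'+g\,y\T/\|y\|^2\qquad\hbox{with }g=\Delta y.
\]
The rows of $\Delta'$ are the projections of the rows of $\Delta$
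orthogonal to~$y$. So $\Delta'$ and $g$ are independent,
$\Delta'y=\0$, and $\|\Delta'\|\le\|\Delta\|$. The components of
$g$ are independent normal with mean~0 and standard deviation at
most $\kappa\tau$.

With probability at least $1-e^{-N/2}$ we have
$\|\Delta'\|\le3\tau\le1/(2\kappa)$. Fix such a $\Delta'$ and let
$M=C+\Delta'$. Then $My=Cy$, $\|M\|\le2\kappa$, and
$\|M_{ST}^{-1}\|\le2\kappa$. Let $z$ be the vector
$M_{ST}^{-1}g_S$ extended by zeros outside $T$, and let
$h=g-Mz$, which is zero on~$S$.

The variables $z_j$ for $j\in T$ and $h_i$ for $i\notin S$ are at
most $N$ linear functions of~$g$. Each has standard deviation at
most $(1+4\kappa^2)\kappa\tau\le5\kappa^3\tau$. So each exceeds
$1/(4\kappa)$ in absolute value with probability at most
$2e^{-\gamma/\tau^2}$. By (\ref{sidak}), none of them does with
probability at least $(1-2e^{-\gamma/\tau^2})^N$.

In that event, $|z_j|\le y_j/4$ for all~$j$. Hence,
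$\alpha=1/(1+y\T z/\|y\|^2)$ lies between $4/5$ and $4/3$. The
vector $y'=y-\alpha z$ is nonnegative with support~$T$, and
$y\T y'/\|y\|^2=\alpha$. Therefore
\[
(C+\Delta)y'=My'+\alpha g=Cy+\alpha h\,.
\]
This is 1 on $S$ and at most $1-1/\kappa+1/(3\kappa)$ elsewhere.
\end{proof}

For constant $\tau$, the bound (\ref{prob}) is exponentially
small in~$N$, but its base tends to~1 as $\tau$ tends to~0. That
suffices for the growth rate. In order to treat $\Delta$ as
constant noise, we need a matrix $C$ whose entries are, like
those of $\Delta$, of size $O(1/\sqrt N)$.

\subsection{Hadamard matrices with flat products}
\label{s-flat}

\begin{lemma}
\label{l-flat}
Let $m=4^k$ and $K+1<2^k$. There are symmetric orthogonal
$m\times m$ matrices $G_0,\ldots,G_K$ with $G_i\1=\1$ such that
all entries of $G_i$, and of $G_iG_j$ for $i\ne j$, are
$\pm1/\sqrt m$.
\end{lemma}

\begin{proof}
Let $q=2^k$, and let $\chi:\F_q\to\{1,-1\}$ be a nontrivial
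additive character. For $a\in\F_q$ with $a\ne0$, let $G(a)$ be
the symmetric matrix, indexed by $\F_q^2$, with entry
\[
\chi\b{}((u+u')(v+v')/a)/q
\]
in row $(u,v)$ and column $(u',v')$. For $b,c\in\F_q$, the vector
with components $\chi(bu+cv)$ is an eigenvector with eigenvalue
\[
\frac1q\sum_{u,v}\chi(uv/a+bu+cv)=\chi(abc),
\]
because the sum over $v$ vanishes unless $u=ac$. These
eigenvectors form a basis. Hence, $G(a)^2=I$, $G(a)\1=\1$, and
$G(a)G(a')=G(a+a')$ for $a\ne a'$. Any $K+1$ of the matrices
$G(a)$ have the claimed properties.
\end{proof}

\subsection{Games that tolerate constant noise}
\label{s-proof}

\begin{proof}[Proof of Theorem~\ref{t-noise}]
Write $\Lambda=\lambda(d,n)$ and $b=\max(d,n)$. Fix $t$ and a
$td\times tn$ game $(A,B)$ with $E$ regular pairs such that
$E^{1/t}>\Lambda-\varepsilon/2$. Let $\rho\ge1$ bound $\|x\|$ and
$\|y\|$ for these pairs. Temporarily append zero rows or columns
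so that $A$ and $B$ have size $tb\times tb$. This preserves the
regular pairs.

Fix an integer $K_0\ge1$ such that
\begin{equation}
\label{K0}
E^{K/t}\,(17\rho K)^{-2b}\ge(\Lambda-\varepsilon/2)^{K+2b+1}
\qquad\hbox{for all }K\ge K_0\,.
\end{equation}
Given a large $s$, let $m$ be the largest power of~4 with
$(K_0+2b)\,mt\le s$, and let
\[
K=\lfloor s/(mt)\rfloor-2b,\qquad p=mtb,\qquad N=sb.
\]
Then $K_0\le K\le4K_0+6b$, and $m$, $p$, $N$ are of order~$s$.
All constants in $O(\cdot)$ terms below depend only on $d$, $n$,
the game $(A,B)$, and~$K_0$. Using Lemma~\ref{l-flat}, define the
$p\times p$ matrices
\[
H_i=G_i\otimes I_{tb}\,,\qquad A_*=I_m\otimes A\,.
\]

\textit{Choice of the equilibria.}
The direct sum of $Km$ copies of $(A,B)$ has $E^{Km}$ regular
pairs $(x,y)$. Split $y$ into $K$ parts $y^1,\ldots,y^K$ in
$\reals^p$, each belonging to $m$ copies, and let
\[
u(y)=H_1y^1+\cdots+H_Ky^K\in\reals^p.
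\]
Define $u(x)$ in the same way. We have
$\|u(y)\|\le K\rho\sqrt m$. So the absolute values of the
components of the rounded vector $\lfloor u(y)\rfloor$ have sum at
most $2K\rho p$. The number of integer vectors with this property
is at most
\[
2^p\binom{\lfloor2K\rho p\rfloor+p}{p}
\le\bigl(2e(2K\rho+1)\bigr)^p\le(17\rho K)^p.
\]
Hence, there is a set $\mathcal E$ of regular pairs on which both
$\lfloor u(x)\rfloor$ and $\lfloor u(y)\rfloor$ are constant, with
\begin{equation}
\label{many}
|\mathcal E|\ge E^{Km}(17\rho K)^{-2p}\ge(\Lambda-\varepsilon/2)^s.
\end{equation}
The second inequality follows from (\ref{K0}) and
$s<(K+2b+1)\,mt$. Let $c=\1-\lfloor u(y)\rfloor$ for
$(x,y)\in\mathcal E$. Then $\|c\|=O(\sqrt m)$, and every
component of $u(y)+c$ lies in $[1,2]$.

\textit{The payoffs.}
We add $2p$ auxiliary columns with variables
$\eta,\theta\in\reals^p$, and $2p$ auxiliary rows. With the
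abbreviations
\[
\bar\theta=\1\T\theta/p,\qquad\delta=\eta-u(y)-\bar\theta c,
\]
let $C$ be the matrix of the linear map that sends
$(y,\eta,\theta)$ to the vector with the $K+2$ parts
\begin{equation}
\label{C}
A_*y^i+A_*H_i\,\delta\quad(1\le i\le K),\qquad
H_0\,\delta+\bar\theta\1,\qquad H_0\,\theta\,.
\end{equation}
The key point is that $y^i$ cancels in the $i$th part, because
$H_i^2=I$. The remaining nonzero blocks of $C$ are, up to sign,
of two kinds. The blocks
\[
A_*H_iH_j~~(i\ne j),\qquad A_*H_i,\qquad H_0H_j~~(j\ge1),\qquad H_0
\]
have entries $O(1/\sqrt m)$ by Lemma~\ref{l-flat}. The blocks
$A_*H_ic\1\T/p$ and $(\1-H_0c)\1\T/p$ have entries
$O(1/\sqrt m)$ because $\|c\|=O(\sqrt m)$. Each block has norm
$O(1)$, and there are $O(1)$ blocks, so $\|C\|=O(1)$.

Construct a matrix $C'$ in the same way from $B\T$ and
$\lfloor u(x)\rfloor$, and consider the game $(C,(C')\T)$.

\textit{The equilibria are well conditioned.}
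For $(x,y)\in\mathcal E$ with supports $S$ and $T$, let
$\hat y=(y,\,u(y)+c,\,\1)$, and define $\hat x$ analogously. Their
supports $\hat S$ and $\hat T$ consist of $S$ and $T$,
respectively, and all auxiliary strategies.

At $\hat y$ we have $\delta=\0$, so $C\hat y$ has the parts
$A_*y^1,\ldots,A_*y^K,\1,\1$. This vector is equal to~1
on~$\hat S$. Its other components come from the finitely many
regular pairs of $(A,B)$, and are therefore below 1 by a constant
margin. Likewise, the positive components of $\hat y$ lie between
two positive constants.

To invert $C_{\hat S\hat T}$, suppose that the values in
(\ref{C}) are prescribed on~$\hat S$. The last part
determines~$\theta$, and then the preceding part
determines~$\delta$. The first $K$ parts determine $y_T$ through
the inverse of the block-diagonal matrix
$(I_{Km}\otimes A)_{ST}$, whose blocks belong to a fixed finite
set of nonsingular matrices. Finally,
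$\eta=\delta+u(y)+\bar\theta c$. Each step is a linear map of
norm $O(1)$, so $\|C_{\hat S\hat T}^{-1}\|=O(1)$. All of this also
holds for $C'$ and~$\hat x$.

Now delete the non-auxiliary strategies that stem from the
temporary zero rows or columns of $(A,B)$. They are in none of
the supports. There remain $Kmtd+2p$ rows and $Kmtn+2p$ columns.
These numbers are at most $sd$ and $sn$, because $Kmt+2p\le s$.
Add zero rows and columns to obtain the size $sd\times sn$.
Neither step affects the above bounds.

Thus there is a constant $\kappa\ge1$, independent of~$s$, such
that (\ref{cond}) holds for $(C,\hat y)$ and for $(C',\hat x)$
for all pairs in $\mathcal E$, and all entries of $C$ and $C'$
have absolute value at most $\kappa/\sqrt N$. Our game is
\[
\frac{\sqrt N}{\kappa}\,\bigl(C,(C')\T\bigr),
\]
which has payoffs in $[-1,1]$.

\textit{Counting.}
Up to the factor $\sqrt N/\kappa$, the $\sigma$-perturbation adds
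two independent noise matrices as in Lemma~\ref{l-survive}, with
$\tau=\kappa\sigma$. Assume $\kappa\sigma_0\le\gamma$. Then for
each pair in $\mathcal E$, the perturbed game has a Nash
equilibrium with supports $\hat S,\hat T$ with probability at
least
\[
\beta=(1-e^{-N/2})^2\,\bigl(1-2e^{-\gamma/(\kappa\sigma)^2}\bigr)^{2bs}.
\]
Different pairs have different supports. By (\ref{many}), the
expected number of Nash equilibria is at least
$\beta\,(\Lambda-\varepsilon/2)^s$. Choose $\sigma_0$ so small that
\[
\bigl(1-2e^{-\gamma/(\kappa\sigma_0)^2}\bigr)^{2b}(\Lambda-\varepsilon/2)
>\Lambda-\varepsilon\,.
\]
Then (i) holds for all large~$s$.

For (ii), note that $\gamma/(\kappa\sigma_0)^2\ge1/\gamma\ge3$. So
$\sigma\le\sigma_0/\sqrt{\ln s}$ implies
\[
1-\beta\le2e^{-N/2}+4b/s^2\le1/(2s)
\]
for large~$s$. By Markov's inequality, at least half of the pairs
in $\mathcal E$ give an equilibrium with probability at least
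$1-1/s$. For large $s$, (\ref{many}) shows that
$|\mathcal E|/2\ge(\Lambda-\varepsilon)^s$.
\end{proof}

With $d=n=1$ in Theorem~\ref{t-noise} and the lower bound in
(\ref{known}), we obtain the following.

\begin{corollary}
There is a constant $\sigma>0$ such that for all large $n$, some
$n\times n$ game with payoffs in $[-1,1]$ has a
$\sigma$-perturbation with an expected number of at least
$2.41^n$ Nash equilibria.
\end{corollary}

\subsection{Discussion}

The exact structure of a dual cyclic polytope needs high
precision, but the exponential growth rate of equilibrium numbers
does not. The two statements are compatible because our games
combine many small polytopes instead of using one large polytope.

The results have clear limits. They do not narrow the gap in
(\ref{known}), and they do not decide the conjecture of
\citet{ITvS26} that swap games are optimal for all even $d$
and~$n$. The games have to be very large before the auxiliary
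strategies become negligible, and our bound on the tolerated
noise is very small. We have not studied the length of
Lemke--Howson paths, which is the other use of cyclic polytopes
in game theory \citep{SvS}.

Two questions about precision remain open. One is whether
Theorem~\ref{t-digits} extends to all dual-neighborly polytopes.
The other is whether Theorem~\ref{t-noise}(i) holds with high
probability for constant noise.

\end{document}
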